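# A NEARLY CUBE-ROOT ALGORITHM FOR CONVEX QUADRATIC PROGRAMS WITH MANY SPARSE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Consider a convex quadratic program with $d$ variables and $n$ inequality constraints. Let $N$ be $n$ plus the number of nonzero constraint coefficients, and suppose that the data and some primal-dual optimal solution are bounded by $2^L$. For each fixed $\varepsilon>0$, we give a randomized algorithm that reaches accuracy $2^{-L}$ in

$$\tilde O\big((N^{2/3}(nd)^{1/3}d^{\varepsilon}+d^{c})L\big)$$

real arithmetic operations, where $c$ depends only on $\varepsilon$. The leading term is at most $d^{1/3+\varepsilon}N$ per digit. The best published leading terms per digit are $\sqrt d\,N$ and $nd$, even for linear programming. The gain requires $n$ to exceed a large power of $d$ and relies on fast rectangular matrix multiplication. Solvable standard-form programs with integer data and a factored Hessian are solved exactly within the same bound, when $2^L$ bounds the subdeterminants of the data.

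*Key words:* Convex quadratic programming, sparse constraints, long-step method, acceleration, rectangular matrix multiplication.

## Introduction

Quadratic programs come in two shapes. In a square problem, the numbers of variables and constraints are comparable, and the time goes into linear algebra. In a tall problem, $n$ constraints act on $d\ll n$ variables, and the time goes into examining the constraints again and again. A standard-form program with few equations and a low-rank Hessian has a tall dual.

Kozlov, Tarasov and Khachiyan [14] showed that convex quadratic programming (QP) is solvable in polynomial time. Ye and Tse [20] obtained $O(L^2n^4)$ operations with a projective interior method, and path following lowered this to $O(n^3L)$ [17]. For linear programming (LP), the line of work starting with Cohen, Lee and Song [7] led to the bound $n^{\omega+o(1)}L$ of Jiang, Kyng and Zöcklein [13], where $\omega$ is the matrix multiplication exponent.

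For tall LP, Lee and Sidford [15] proved $\tilde O(\sqrt d\,(N+d^2)L)$, and van den Brand et al. [1] proved $\tilde O((nd+d^{2.5})L)$. For low-rank QP, Gu, Song and Zhang [11] obtained $\tilde O(nd^{(\omega+1)/2}L)$. On very sparse inputs, each of these spends on every digit at least the time of about $\sqrt d$ products with the constraint matrix. The exponent $1/3$ is known for $\ell_\infty$-regression, but with polynomial dependence on the inverse accuracy [3, 12]. Can it be reached for arbitrary constraints and at high accuracy?

We show that it can, up to a factor $d^\varepsilon$. Our leading term per digit, $N^{2/3}(nd)^{1/3}d^\varepsilon$, is polynomially smaller than both $\sqrt d\,N$ and $nd$ whenever $N\le nd^{1-\Omega(1)}$ and $\varepsilon$ is small enough. With $\sqrt d$ nonzeros per constraint, for example, both earlier terms equal $nd$, whereas ours is $nd^{2/3+\varepsilon}$.

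Two limits should be stated. The additive term $d^c$ is large, so nothing is gained on nearly square problems. Also, Clarkson's method [6] takes $\tilde O(dN+d^{O(1)}L)$ operations. Our leading term is smaller than his when $L\ll d^{2/3-\varepsilon}$, but his is smaller for very large $L$.

Section 1 states the problem. Section 2 reduces it to $\tilde O(L)$ centering problems. Section 3 solves a centering problem by accelerated trust region steps. Section 4 solves the trust region problems while examining few constraints, and proves the main theorem. Section 5 treats the standard form of [20].

Several ideas are borrowed:

- The $\ell_1$ bound on a long step is classical and is central to [13].
- The weight doubling is modeled on Clarkson [6], and we use Lewis weights as computed by Cohen and Peng [8].
- The acceleration follows Monteiro and Svaiter [18] and Carmon et al. [3].
- The closest work in technique is that of Carmon, Jambulapati, Jin and Sidford [4]. They combine non-Euclidean trust regions, a softmax penalty and sketched matrix-vector products for low-accuracy games.
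- Detecting changed constraints by signed sums [5] over dyadic time intervals follows [2].

What we add is a two-part description of a trust region step. The step is nearly sparse in one fixed dictionary, so its signed sums can be read from tables built by fast matrix multiplication. It also changes few constraints outside a known small set, so the tables can be short.

## 1. Convex quadratic programming

We study

QP  minimize $f(y)=y^TQy/2+q^Ty$

  subject to $s_i(y)=a_i^Ty-b_i\ge0,\quad i=1,\dots,n,$

where $y\in R^d$ and $Q$ is positive semidefinite and may be dense. The matrix $A$ has rows $a_i^T$, and $N$ is $n$ plus its number of nonzeros. By adding trivial constraints we may take $n\ge d$. Our only assumption is

A1  QP has an optimal solution $y^*$, with value $f^*$ and multipliers $x^*$. The number $n$, the absolute values of the data, $\|y^*\|_1$ and $\|x^*\|_1$ are at most $2^L$, where $L$ is known.

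To *solve* QP is to find $y$ with $f(y)\le f^*+2^{-L}$ and $s_i(y)\ge-2^{-L}$ for all $i$.

We count real arithmetic operations, comparisons and uniform random draws. For convenience, square roots, logarithms and exponentials also have unit cost.

The notation $\tilde O$ hides powers of $\log(nL)$, and $\mathcal P$ denotes any quantity bounded by a fixed power of $d\log(nL)$. "With high probability" means with failure probability $(nL)^{-C}$ for any prescribed constant $C$. This permits a union bound over the whole algorithm. Unmarked norms are Euclidean, and $t_+$, $t_-$ are the positive and negative parts of $t$.

We may further assume

A2  The vectors $c_i=(a_i,-b_i)$ are nonzero and span $R^{d+1}$. A point $y^0$ is known with $s(y^0)>0$, $s(y^0)\ge s(y^*)$ and $f(y^0)-f^*\le2^{O(L)}$.

To obtain A2, add a variable $\tau$ and minimize $f(y)+2^{L+1}\tau$ subject to

$$s_i(y)+\tau\ge0,\qquad y_j+2^L+\tau\ge0,\qquad \tau\ge0,\qquad 1\ge0 .$$

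The multipliers $x^*$ give $f(y)\ge f^*-2^L\tau$ on this set. Hence $(y^*,0)$ is optimal, and any feasible point within $2^{-L}$ of the optimal value solves the original problem. The point $(0,2^{3L})$ satisfies A2. The sizes $n,d,N$ change by constant factors.

From now on, QP denotes a problem satisfying A2, and we seek a *feasible* point within $2^{-L}$ of $f^*$. Let $n_i$ be the number of nonzeros of $c_i$, rounded up to a power of two. At the cost of a constant factor, put $N=\sum n_i$, and let $\pi_i=n_i/N$. We fix

$$R=\lceil\log_2N\rceil+1,\quad W=3Rd,\quad U=C_0R^3d,\quad \Theta=2RU,\quad \beta=\frac U{14R},\quad \gamma=\frac1{56R^2}.$$

The constant $C_0$ is large enough that

$$W(1+\ln\Theta)\le\beta/2. \tag{1.1}$$

Finally, let $k=\lceil2(nd/N)^{1/3}\rceil$. Then $2\le k=O(d^{1/3})$, and

$$kN+nd/k^2=O\big(N^{2/3}(nd)^{1/3}\big). \tag{1.2}$$

## 2. Weighted long-step method

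We use the following facts from [8]. For each $u>0$ there is a unique $\nu=\nu(u)>0$ with

$$\nu_i^2=c_i^TM^{-1}c_i,\qquad M=\sum_i\frac{u_i}{\nu_i}c_ic_i^T. \tag{2.1}$$

The numbers $u_i\nu_i$ are the $\ell_1$ Lewis weights of the rows $u_ic_i$. Each is at most $1$, and their sum is $d+1$. A vector $\tilde\nu$ with $\nu\le\tilde\nu\le2\nu$ can be computed with high probability in $\tilde O(N)+\mathcal P$ operations.

**Lemma 2.1.** *If $u'\ge u$, then $\nu(u')\le\nu(u)$.*

**Proof.** Let $\kappa=\max_i\nu_i(u')/\nu_i(u)$. The matrices in (2.1) satisfy $M'\succeq M/\kappa$. Hence $\kappa^2\le\kappa$. □

Call $(y,u,\mu)$ *admissible* if $v=s(y)>0$ and

$$f(y)-f^*\le\mu U,\qquad u^Ts(y^*)\le U, \tag{2.2a}$$

$$\nu_i(u)\le2Rv_i,\qquad u_iv_i\ge d\pi_i/R\quad\text{for all }i. \tag{2.2b}$$

In the *centering problem* we are given an admissible triple and weights $w>0$ with $\sum w_i\le W$. We must find $x\in R^d$ such that

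$$s(x)>0,\qquad f(x)-f^*\le\frac{\mu U}2,\qquad \sum_iw_i\frac{s_i(y^*)}{s_i(x)}\le\frac UR. \tag{2.3}$$

**Algorithm 2.1.** *One long step*

**begin**
 $w=d\pi$;
 **for** $r=1,\dots,R$ **do**
  let $x^r$ solve the centering problem for $(y,u,\mu)$ and $w$;
  put $u^r_i=w_i/s_i(x^r)$, and compute $\tilde\nu$ for $u^r$;
  double every $w_i$ with $\tilde\nu_i>2s_i(x^r)$;
 return $y^+=\frac1R\sum_rx^r$, $u^+=\sum_ru^r$ and $\mu^+=\mu/2$;
**end.**

**Lemma 2.2.** *The weights always satisfy $\sum w_i\le W$, and the returned triple is admissible.*

**Proof.** If $w_i$ is doubled in round $r$, then $\nu_i(u^r)>s_i(x^r)$, so

$$w_i<u_i^r\nu_i(u^r)\le1 .$$

A round therefore adds at most $d+1$ to the total weight, which stays below $W$.

Initially $w_i\ge1/N$, so $w_i$ is doubled at most $R-1$ times. Choose a round $r$ in which it is not doubled. Lemma 2.1 gives

$$\nu_i(u^+)\le\nu_i(u^r)\le2s_i(x^r)\le2R\,s_i(y^+).$$

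Also $u_i^+s_i(y^+)\ge u_i^rs_i(x^r)/R\ge d\pi_i/R$. Condition (2.2a) follows from (2.3) and the convexity of $f$. □

**Theorem 2.1.** *With high probability, QP is solved by $\tilde O(L)$ centering problems and $(\tilde O(N)+\mathcal P)L$ further operations.*

**Proof.** By A2, the point $y^0$ satisfies (2.3) for a suitable $\mu=2^{O(L)}$ and all permitted $w$, since $W\le U/R$. The proof of Lemma 2.2 uses only (2.3). Running Algorithm 2.1 with every $x^r=y^0$ therefore gives a first admissible triple. After $O(L)$ more long steps, $\mu U\le2^{-L}$. □

## 3. Accelerated trust region method

Fix a centering problem. Write $t_i(x)=s_i(x)/v_i$ and $\hat a_i=a_i/v_i$.

We draw two samples of constraints. The first consists of $D=\Theta(d\log(nL))$ independent indices, with probabilities proportional to $u_i\tilde\nu_i(u)$. Let $g(z)\in R^D$ list the values $s_i(z)/\tilde\nu_i$ at these indices, and let $G$ be the linear part of $g$. Define

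$$\|h\|_\circ^2=\|Gh\|^2+h^TQh/\mu,$$

$$\mathcal D=\{z:\ \|g(z)\|^2+(z-y)^TQ(z-y)/\mu\le d^2\log^{C_1}(nL)\},$$

where $C_1$ is a sufficiently large constant. The second sample $I$ consists of $\mathcal P$ independent indices drawn from $\pi$. Put

$$H(t,\Delta)=\frac{\Delta^2}{1+|t|+|\Delta|}.$$

**Lemma 3.1.** *For large enough samples, the following hold with high probability.*

(a) *For all $z$, $h$ and $i$,*

$$|t_i(z)|\le2R\|g(z)\|,\qquad|\hat a_i^Th|\le2R\|Gh\|,\qquad\sum_i\pi_i(\hat a_i^Th)^2\le\frac{2R^2}d\|Gh\|^2.$$

(b) *We have $0\le t_i(y^*)\le\Theta$, $\sum\pi_it_i(y^*)=\tilde O(1)$, $\|g(y^*)\|_1=\tilde O(d)$ and $y^*\in\mathcal D$.*

(c) *For all $z,z'\in\mathcal D$, the averages over $I$ of $|t_i(z)|$ and of $H(t_i(z),t_i(z')-t_i(z))$ are within $1/d$ of their expectations under $\pi$.*

**Proof.** Each sampled matrix $c_ic_i^T/\tilde\nu_i^2$ is at most $M$ by (2.1), and its expectation is at least $M/(4(d+1))$. By the matrix Chernoff bound [19], the sum of the $D$ sampled matrices is at least $M$ with high probability. For $\xi\in R^{d+1}$, (2.1) and (2.2b) give

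$$|c_i^T\xi|\le\nu_i\sqrt{\xi^TM\xi}\le2Rv_i\sqrt{\xi^TM\xi},\qquad \frac{\pi_i}{v_i^2}\le\frac{2R^2}d\cdot\frac{u_i}{\nu_i}.$$

Taking $\xi=(z,1)$ and $\xi=(h,0)$ proves (a).

For $\xi=(y^*,1)$,

$$\xi^TM\xi\le u^Ts(y^*)\,\max_i\frac{s_i(y^*)}{\nu_i}\le U\sqrt{\xi^TM\xi}.$$

Hence $s_i(y^*)\le U\nu_i$, and so $t_i(y^*)\le\Theta$. The entries of $g(y^*)$ are independent, lie in $[0,U]$ and have mean at most $U/(d+1)$. The scalar Chernoff bound gives $\|g(y^*)\|_1=\tilde O(d)$. By (2.2), $\sum\pi_it_i(y^*)\le RU/d$. Since $y$ is feasible and $y^*$ is optimal,

$$(y^*-y)^TQ(y^*-y)/2\le f(y)-f^*\le\mu U .$$

This proves (b).

By (a), the functions in (c) are bounded by $\mathcal P$ on $\mathcal D$ and are $\mathcal P$-Lipschitz in $\|\cdot\|_\circ$. The set $\mathcal D\times\mathcal D$ has a $1/\mathcal P$-net with $\mathcal P^{2d}$ points. Hoeffding's inequality and a union bound over the net prove (c). □

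We assume these conclusions from now on. Let $\chi(t)=(1+|t|)\ln(1+|t|)-|t|$, so that $\chi''(t)=1/(1+|t|)$ and $\chi(t)\ge|t|-1$. Define

$$\psi(z)=\sum_{l=1}^D\chi(g_l(z))+\frac d{|I|}\sum_{i\in I}\chi(t_i(z))+\frac{(z-y)^TQ(z-y)}{2\mu},$$

$$B(z',z)=\psi(z')-\psi(z)-\nabla\psi(z)^T(z'-z).$$

Write the two sums in $\psi$ together as $\sum_lm_l\chi(e_l(z))$, where $\sum m_l=D+d$. Put

$$S(z)=\sum_lm_l(1+|e_l(z)|),\qquad\Delta_l=e_l(z')-e_l(z).$$

The formula for $\chi''$ gives

$$B(z',z)\ge\frac12\sum_lm_lH(e_l(z),\Delta_l)+\frac{(z'-z)^TQ(z'-z)}{2\mu}. \tag{3.1}$$

Let $X=\sum m_l|\Delta_l|$ and $S=\min\{S(z),S(z')\}$. By the Cauchy–Schwarz inequality, $X^2\le2B(z',z)(S+2X)$. Therefore

$$\sum_lm_l|\Delta_l|\le\sqrt{2B(z',z)S}+4B(z',z). \tag{3.2}$$

Lemma 3.1 shows that $S(y^*)$ and $\psi(y^*)$ are $\tilde O(d)$. In $\mathcal P$ operations, the ellipsoid method [10] finds $z_0$ with $\psi(z_0)\le\min_{\mathcal D}\psi+1$. Then $S(z_0)=\tilde O(d)$, and Lemma 3.1(a) gives $|\chi'(e_l(z_0))|=\tilde O(1)$. Consequently

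$$B(y^*,z_0)+U+1\le U_1 \tag{3.3}$$

for a known $U_1=\tilde O(d)$ that does not depend on $C_1$.

We now choose the function to be minimized. Let $\varphi(t)=t/\Theta-\ln(1+t)$ for $t\ge0$, and $\varphi(t)=t/\Theta-t$ for $t<0$. This function is convex and bounded below by $-\ln\Theta$. Its derivative is bounded by $1$ in absolute value and is $1$-Lipschitz. Set

$$F(x)=\frac{f(x)}\mu+\sum_iw_i\varphi(t_i(x))+2U\gamma\ln\Big(1+\sum_ie^{-t_i(x)/\gamma}\Big). \tag{3.4}$$

For the analysis only, define

$$E(x)=F(x)-\frac{f^*}\mu+W\ln\Theta,\qquad V(x)=\max_it_i(x)_-,\qquad\Lambda(x)=\sum_i\frac{w_it_i(y^*)}{1+t_i(x)_+}.$$

**Lemma 3.2.** *We have $E(y)\le U+\beta$, and for every $x$,*

$$E(x)\ge\max\{UV(x),\ (f(x)-f^*)/\mu\},\qquad E(x)+\nabla F(x)^T(y^*-x)\le\beta-\Lambda(x).$$

**Proof.** The last term of (3.4) is at least $2UV(x)$. At feasible points it is at most $2U\gamma\ln(n+1)\le\beta/2$.

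The point $(x+V(x)y)/(1+V(x))$ is feasible. Convexity and (2.2a) then give $f(x)-f^*\ge-\mu UV(x)$. Both lower bounds on $E$ follow. The bound on $E(y)$ follows from $\varphi(1)<0$ and (1.1).

For $0\le t^*\le\Theta$, the inequality $\ln(1+t_+)\ge t_+/(1+t_+)$ gives

$$\varphi(t)+\varphi'(t)(t^*-t)\le1-\frac{t^*}{1+t_+}.$$

Apply this to the middle term of (3.4). Bound the linearizations of the other two terms by their values at $y^*$, and use (1.1). □

**Remark 3.1.** All these functions are polynomially conditioned in $\|\cdot\|_\circ$. By Lemma 3.1(a), the Hessian of $\psi$ lies between $1/\mathcal P$ and $\mathcal P$ on $\mathcal D$. If $\|h\|_\circ\le1/(2R)$, then $y-h$ is feasible, so $\nabla f(y)^Th/\mu\le U+1$. It follows that $\nabla F$ is bounded by $\mathcal P$, and is $\mathcal P$-Lipschitz, on the convex hull of $\mathcal D$ and $y$.

Let $\lambda_j=(1-1/k)^{-j}$, so that $\lambda_j-\lambda_{j-1}=\lambda_j/k$. Let $T$ be the least positive multiple of $k$ with $\lambda_T\ge2+U_1T/(k\beta)$. Then $T=\tilde O(k)$ and $\lambda_T=\tilde O(1)$. Step $j$ uses the sub-optimization problem

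QP3.1  minimize $\Phi_j(z)=\lambda_jF\big((1-1/k)x_{j-1}+z/k\big)+B(z,z_{j-1})$

  subject to $B(z,z_{j-1})\le\rho$.

Solving QP3.1 means finding a feasible point within $\|\cdot\|_\circ$-distance $1/\mathcal P$ of its minimizer, for a sufficiently large $\mathcal P$.

**Algorithm 3.1.** *Centering*

**begin**
 $x_0=y$;
 **for** $j=1,\dots,T$ **do**
  solve QP3.1 for $\rho=d/k,\ 2d/k,\ 4d/k,\dots$ until the solution $z_j$ has $B(z_j,z_{j-1})\le\rho/2$;
  $x_j=(1-1/k)x_{j-1}+z_j/k$;
 $\bar x=\sum_{j=1}^T\lambda_jx_j\big/\sum_{j=1}^T\lambda_j$;
 return $\hat x=(y+3\bar x)/4$;
**end.**

**Theorem 3.1.** *The point $\hat x$ satisfies* (2.3). *Moreover, $S(z_j)=\tilde O(d)$ for all $j$, every trust region lies in $\mathcal D$, and the sum of all radii $\rho$ used is $\tilde O(d)$.*

**Proof.** For any $z$, let $x=(1-1/k)x_{j-1}+z/k$. Convexity gives

$$\lambda_jE(x)-\lambda_{j-1}E(x_{j-1})\le\frac{\lambda_j}k\big(E(x)+\nabla F(x)^T(z-x)\big).$$

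The definition of $B$ gives

$$\nabla\Phi_j(z)^T(z-y^*)=\frac{\lambda_j}k\nabla F(x)^T(z-y^*)+B(z,z_{j-1})+B(y^*,z)-B(y^*,z_{j-1}).$$

Combining these with Lemma 3.2, we obtain

$$\begin{aligned}&\lambda_jE(x)+B(y^*,z)+B(z,z_{j-1})+\frac{\lambda_j}k\Lambda(x)\\&\qquad\le\lambda_{j-1}E(x_{j-1})+B(y^*,z_{j-1})+\frac{\lambda_j}k\beta+\nabla\Phi_j(z)^T(z-y^*).\end{aligned} \tag{3.5}$$

We show by induction that the last term is at most $1/T$ when $z=z_j$. If this holds through step $j$, then summing (3.5) and using (3.3) gives

$$\lambda_jE(x_j)+B(y^*,z_j)+\sum_{p=1}^j\Big(B(z_p,z_{p-1})+\frac{\lambda_p}k\Lambda(x_p)\Big)\le U_1+\lambda_j\beta. \tag{3.6}$$

All terms on the left are nonnegative, and the right side is $\tilde O(d)$. By (3.2), $S(z_j)=\tilde O(d)$.

Suppose the claim holds before step $j$. Let $z^\sharp$ be the unconstrained minimizer of $\Phi_j$. It exists because $F$ is bounded below and $B(\cdot,z_{j-1})$ is coercive. By (3.5), $B(z^\sharp,z_{j-1})=\tilde O(d)$.

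By (3.1) and (3.2), a trust region of radius $\tilde O(d)$ lies in $\mathcal D$ when $C_1$ is large. Remark 3.1 then applies. In particular, the values of $B(\cdot,z_{j-1})$ at the computed and exact solutions of QP3.1 differ by at most $\min\{1,\rho/4\}$.

If $\rho$ is rejected, it follows that $B(z^\sharp,z_{j-1})>\rho/4$. Thus every radius tried is at most

$$\max\{d/k,\ 8B(z^\sharp,z_{j-1})\}=\tilde O(d).$$

If $\rho$ is accepted, the constraint is inactive at the exact solution, which is therefore $z^\sharp$. The gradient $\nabla\Phi_j(z_j)$ is then as small as any required $1/\mathcal P$. This completes the induction.

The radii used in step $j$ sum to $O(d/k+1+B(z_j,z_{j-1}))$. By (3.6), their total is $\tilde O(d)$.

Let "avg" denote the average that defines $\bar x$, whose weights are $\lambda_j/(k(\lambda_T-1))$. By (3.6) and the choice of $T$,

$$\operatorname{avg}E(x_j)\le2\beta,\qquad\operatorname{avg}\Lambda(x_j)\le2\beta.$$

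Lemma 3.2 gives $f(\bar x)-f^*\le2\beta\mu$, and hence $f(\hat x)-f^*\le\mu U/2$. It also gives $\operatorname{avg}V(x_j)\le1/8$. So $t_i(\bar x)\ge-1/8$, and

$$t_i(\hat x)=\frac{1+3t_i(\bar x)}4\ge\frac{9/8+t_i(\bar x)}7\ge\frac{\operatorname{avg}(1+t_i(x_j)_+)}7>0 .$$

By Jensen's inequality, the sum in (2.3) is at most $7\operatorname{avg}\Lambda(x_j)\le14\beta=U/R$. □

## 4. Solving the sub-optimization problem

Our method for QP3.1 takes polynomially many small steps, and each step needs a gradient of $F$. We show that for radius $d/k$, all these gradients together cost only $\tilde O(N+nd/k^3)+\mathcal P$ operations.

Fix a center $z=z_{j-1}$ and a radius $\rho=Kd/k$, where $K\ge1$. Put $\zeta_i=1+|t_i(z)|$. Theorem 3.1 and Lemma 3.1(c) give

$$\sum_i\pi_i\zeta_i=\tilde O(1). \tag{4.1}$$

Define the symmetric convex set

$$\mathcal W=\Big\{h:\ \|Gh\|_1\le\frac d{k^{3/2}},\quad\sum_i\pi_i\frac{(\hat a_i^Th)^2}{\zeta_i+k|\hat a_i^Th|}\le\frac1{k^3}\Big\}.$$

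**Lemma 4.1.** *If $B(z',z)\le\rho$, then $(z'-z)/k\in\tilde O(K)\,\mathcal W$.*

**Proof.** Let $h=(z'-z)/k$. By (3.2), $k\|Gh\|_1=\tilde O(Kd/\sqrt k)$. By (3.1) and Lemma 3.1(c),

$$k^2\sum_i\pi_i\frac{(\hat a_i^Th)^2}{\zeta_i+k|\hat a_i^Th|}\le\frac{2\rho+1}d=O(K/k).$$

Both functions defining $\mathcal W$ are convex and vanish at zero. Dividing $h$ by a suitable $\tilde O(K)$ therefore puts it in $\mathcal W$. □

We next build the tables. Let $\ell_0=\lceil\log_2D\rceil$. For each level $\ell=0,\dots,\ell_0$, divide the constraints into *groups* of at most $2^\ell k^2$ members with equal $n_i$. This requires only $n/(2^\ell k^2)+O(\log d)$ groups.

For each group $J$, draw $\Theta(\log(nL))$ independent vectors $\sigma$ of random signs, and store

$$\Big(\sum_{i\in J}\sigma_i\hat a_i\Big)^TG^+\in R^D,\qquad G^+=(G^TG)^{-1}G^T. \tag{4.2}$$

The tables do not depend on $z$, so they are built once per centering problem.

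**Lemma 4.2.** *For each $\varepsilon>0$ there is a constant $c$ such that the tables can be built in $\tilde O(N+nd^{1+\varepsilon}/k^2+d^c)$ operations.*

**Proof.** The signed sums form a matrix with $\tilde O(n/k^2+1)$ rows and $d$ columns. It is obtained in $\tilde O(N+nd/k^2+d)$ operations.

Lotti and Romani [16] proved that for every $\varepsilon>0$ there is an integer $p$ such that a $d^p\times d$ matrix can be multiplied by a $d\times d$ matrix in $O(d^{p+1+\varepsilon})$ operations. Cut our matrix into blocks of $d^p$ rows, padding the last block. Cut $G^+$ into $\tilde O(1)$ square blocks, and multiply blockwise. □

The following procedure receives $h\in\alpha\mathcal W$, where $0<\alpha\le1$, and a threshold $\theta\le1$ with $1/\theta=\tilde O(1)$. Call constraint $i$ *heavy* if $\zeta_i>k/\alpha$, and *light* otherwise. We sort the $\zeta_i$ once per center, so that the heavy constraints can be listed directly.

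**Procedure 4.1.**

1. If $2R\|Gh\|<\theta$, return the empty list.

2. Put $m=\lceil\alpha d/k\rceil$, and rank the entries of $Gh$ by decreasing magnitude. Write $Gh=\sum_{\ell=0}^{\ell_0}r^\ell$. Here $r^0$ holds the first $m$ entries, and $r^\ell$ holds those with ranks in $(2^{\ell-1}m,2^\ell m]$ for $\ell\ge1$. Compute $h^\ell=G^+r^\ell$, so that $h=\sum h^\ell$.

3. Multiply each stored vector of level $\ell$ by $r^\ell$, and subtract the terms of the heavy constraints. This gives $\sum\sigma_i\hat a_i^Th^\ell$ over the light members of each group. Flag a group if one of its sums has magnitude at least $\theta'=\theta/(\ell_0+1)$.

4. Compute $\hat a_i^Th$ for the heavy constraints and the members of flagged groups. Return those with $|\hat a_i^Th|\ge\theta$.

**Lemma 4.3.** *Suppose that $h$ and $z$ are independent of the signs. With high probability, Procedure* 4.1 *returns exactly $\{i:|\hat a_i^Th|\ge\theta\}$. Its expected cost is $\tilde O(\alpha(N+nd/k^3))+\mathcal P$.*

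**Proof.** Step 1 is correct by Lemma 3.1(a). If $i$ is light and $|\hat a_i^Th|\ge\theta$, then $|\hat a_i^Th^\ell|\ge\theta'$ for some $\ell$. Whatever the other signs are, at least one value of $\sigma_i$ flags its group at that level. The independent repetitions therefore find $i$ with high probability.

For the cost, suppose that Step 1 does not stop. Then $\theta/(2R)\le\alpha d/k^{3/2}$, so $m=\tilde O(\alpha d/k)$. The vector $r^\ell$ has at most $2^\ell m$ nonzeros. The table products at level $\ell$ thus cost

$$\tilde O\Big(\frac n{2^\ell k^2}\,2^\ell m\Big)+\mathcal P=\tilde O(\alpha nd/k^3)+\mathcal P.$$

By (4.1), the heavy constraints have $\sum n_i=\tilde O(\alpha N/k)$. It remains to bound the work on flagged groups.

For $\ell\ge1$, the ranking gives

$$\|Gh^\ell\|^2\le\|r^\ell\|^2\le\frac{\|Gh\|_1^2}{2^{\ell-1}m}\le\frac{2\alpha d}{2^\ell k^2}.$$

By Lemma 3.1(a),

$$\sum_i\pi_i(\hat a_i^Th^\ell)^2\le\frac{4R^2\alpha}{2^\ell k^2}\qquad(\ell\ge1). \tag{4.3}$$

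For $h^0$ we use the second condition in $\mathcal W$. Applied to $h/\alpha$, it reads

$$\sum_i\pi_i\frac{(\hat a_i^Th)^2}{\alpha\zeta_i+k|\hat a_i^Th|}\le\frac\alpha{k^3}.$$

Light constraints have $\alpha\zeta_i\le k$. Since $\min\{1,t^2\}\le2t^2/(1+|t|)$, we get

$$\sum_{i\text{ light}}\pi_i\min\{1,(\hat a_i^Th)^2\}\le2\alpha/k^2 .$$

Now use $h^0=h-\sum_{\ell\ge1}h^\ell$, the bound (4.3), and $\min\{1,(t+t')^2\}\le2\min\{1,t^2\}+2t'^2$. For every $\ell\ge0$, we conclude that

$$\sum_{i\text{ light}}\pi_i\min\{1,(\hat a_i^Th^\ell)^2\}=\tilde O\Big(\frac\alpha{2^\ell k^2}\Big). \tag{4.4}$$

A signed sum $\sum\sigma_i\xi_i$ reaches magnitude $\theta'$ with probability at most $\theta'^{-2}\sum\min\{1,\xi_i^2\}$. This is trivial if some $|\xi_i|\ge1$, and is Chebyshev's inequality otherwise. Examining the level-$\ell$ group that contains $i$ costs $O(2^\ell k^2n_i)=O(2^\ell k^2N\pi_i)$. By (4.4), the expected work on flagged groups is $\tilde O(\alpha N)$. □

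**Lemma 4.4.** *Let $p\le\mathcal P$ be a power of two. Suppose that $x^0,\dots,x^p$ are revealed one at a time, with increments in $\mathcal W/p$. With high probability we can maintain numbers $\bar t_i$ satisfying*

$$|\bar t_i-t_i(x^\tau)|\le\gamma\quad\text{for all }i\text{ and }\tau,$$

*at expected total cost $\tilde O(N+nd/k^3)+\mathcal P$. The center and the points may depend on previously reported numbers, but not otherwise on the signs.*

**Proof.** Compute all $t_i(x^0)$, and put $\theta=\gamma/(2\log_2(2p))$. At time $\tau$, consider each power of two $p'$ that divides $\tau$. Apply Procedure 4.1 to $h=x^\tau-x^{\tau-p'}$ with $\alpha=p'/p$. For each returned $i$, reset $\bar t_i=t_i(x^\tau)$.

The time since the last reset of $i$ is a disjoint union of at most $2\log_2(2p)$ dyadic intervals. Over each of them, $t_i$ changed by less than $\theta$. This proves the error bound. Each of the $O(\log p)$ values of $\alpha$ is used $1/\alpha$ times, so Lemma 4.3 gives the cost.

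To justify the independence that Lemma 4.3 requires, consider an ideal run of the entire algorithm in which every call returns the exact list. This run does not depend on the signs. With high probability, Procedure 4.1 answers all of its calls correctly, and the actual run then coincides with it. The expected costs refer to this ideal run. □

**Lemma 4.5.** *Given the tables,* QP3.1 *with $\rho=Kd/k$ is solved with high probability at expected cost $\tilde O(K(N+nd/k^3))+\mathcal P$.*

**Proof.** We use the Frank–Wolfe method [9], starting at $z^0=z$. Let $\tilde z^\tau$ approximately minimize, over the trust region, the linear function given by an estimate of $\nabla\Phi_j(z^\tau)$. Put

$$z^{\tau+1}=z^\tau+\eta(\tilde z^\tau-z^\tau).$$

The trust region lies in $\mathcal D$ and contains a $\|\cdot\|_\circ$-ball of radius $1/\mathcal P$ about $z$. Values and gradients of $B$ cost $\mathcal P$. The ellipsoid method [10] therefore performs each linear minimization to accuracy $1/\mathcal P$ in $\mathcal P$ operations.

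Suppose that the minimization errors, and the gradient errors in the norm dual to $\|\cdot\|_\circ$, are at most $\eta$. By convexity and Remark 3.1, the optimality gaps satisfy

$$\delta_{\tau+1}\le(1-\eta)\delta_\tau+\eta^2\mathcal P,\qquad\delta_0\le\mathcal P,$$

where these polynomials do not depend on $\eta$. After $\tilde O(1/\eta)$ steps, the gap is at most $\eta\mathcal P$. The function $\Phi_j$ is $1/\mathcal P$-strongly convex on $\mathcal D$, so a sufficiently small $\eta=1/\mathcal P$ solves QP3.1.

The gradients of $F$ are needed at the points $x^\tau=(1-1/k)x_{j-1}+z^\tau/k$. By Lemma 4.1, their increments lie in $\eta K'\mathcal W$ for some $K'=\tilde O(K)$. Choose $\eta=1/(K'p)$ with $p$ a power of two. The path splits into $\tilde O(K)$ segments of $p$ steps, and we apply Lemma 4.4 to each.

It remains to estimate the gradients. Those of $f$ and $B$ are computed exactly. The gradient of the middle term of (3.4) is estimated by sampling indices in proportion to $w$.

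The gradient of the last term is $-2U$ times the mean of $\hat a_i$ under the weights $e^{-t_i(x^\tau)/\gamma}$, including a dummy index with $t_0=0$ and $\hat a_0=0$. Keep the weights $e^{-\bar t_i/\gamma}$ in a binary tree of partial sums. Draw $i$ from this tree, evaluate $t_i(x^\tau)$, and accept $i$ with probability

$$\exp\big((\bar t_i-t_i(x^\tau))/\gamma-1\big)\in[e^{-2},1].$$

This gives an exact sample at expected cost $\tilde O(d)$. Every $\hat a_i$ has dual norm at most $2R$. By Hoeffding's inequality, $\mathcal P$ samples give both gradient estimates to the required accuracy with high probability. □

We can now derive the main result.

**Theorem 4.1.** *For every $\varepsilon>0$ there is a constant $c$ with the following property. A randomized algorithm solves any convex quadratic program satisfying* A1 *to accuracy $2^{-L}$, with probability at least $9/10$, in*

$$\tilde O\big((N^{2/3}(nd)^{1/3}d^\varepsilon+d^c)L\big)\ \le\ \tilde O\big((d^{1/3+\varepsilon}N+d^c)L\big)$$

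*operations.*

**Proof.** By Theorem 3.1, the values $K=\rho k/d$ used in one centering problem sum to $\tilde O(k)$. Lemmas 4.2 and 4.5 bound the expected cost of that problem by

$$\tilde O\big(kN+nd^{1+\varepsilon}/k^2+d^c\big),$$

after increasing $c$ to absorb $\mathcal P$. Apply (1.2) and Theorem 2.1. Stop the algorithm if it exceeds twenty times the resulting bound on the expected cost. Markov's inequality and a union bound give the stated probability. The second bound follows from $n\le N$. □

## 5. Relation to the standard form

The program QP1 of Ye and Tse [20], with its Hessian in factored form, is

QS  minimize $\|A_2x\|^2/2-b^Tx$

  subject to $A_1x=q_1,\quad x\ge0,\quad x\in R^n$.

Its dual is QP with

$$A=(A_1^T,A_2^T),\qquad Q=\operatorname{diag}(0,I),\qquad q=(q_1,0).$$

Thus $d$ is the number of equations plus the number of rows of $A_2$. The optimal values of the two problems differ only in sign.

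**Theorem 5.1.** *Suppose that* QS *has integer data and an optimal solution. Let $2^L$ bound $n+d$ and the absolute values of all subdeterminants of*

$$\begin{pmatrix}Q&-A^T&q\\A&0&b\end{pmatrix}.$$

*Then an exact optimal solution of* QS *is found, with probability at least $2/3$, within the bound of Theorem* 4.1.

**Proof.** For a set $J$ of constraints, let $f_J^*$ be the optimal value of QP restricted to $J$. If it is finite, Cramer's rule gives a primal-dual solution of norm $2^{O(L)}$, and $f_J^*$ is a rational with denominator $2^{O(L)}$. If it is $-\infty$, there is a ray $h$ of norm $2^{O(L)}$ with

$$a_i^Th\ge0\quad(i\in J),\qquad Qh=0,\qquad q^Th=-1.$$

In particular, we may take $\|y^*\|,\|x^*\|\le2^{O(L)}$.

Let $\delta=2^{-CL}$ with $C$ large. Draw $\xi_i$ independently and uniformly from $[\delta,2\delta]$. Minimize $f(y)+\delta\|y\|^2$ subject to $s(y)+\xi\ge0$. Call the minimizer $y^\delta$ and the optimal value $f^\delta$.

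On this feasible set, $f\ge f^*-2\delta\|x^*\|_1$. The point $y^*$ is feasible with all slacks at least $\delta$. It follows that $|f^\delta-f^*|\le2^{O(L)}\delta$, and that $y^\delta$ and its multipliers have norm $2^{O(L)}$. We apply Theorem 4.1 with $L$ multiplied by a constant. By strong convexity, it approximates all the slacks of $y^\delta$ within $\tau/3$, where $\tau=\delta/(100n)$.

The minimizer with constraint $i$ deleted does not depend on $\xi_i$. Its $i$th slack therefore lies in $[0,\tau]$ with probability at most $\tau/\delta$. With probability at least $0.99$, this happens for no $i$.

In that event, each constraint either has slack greater than $\tau$ at $y^\delta$, or is violated by the minimizer obtained by deleting it. A constraint of the second kind is tight at $y^\delta$ and belongs to the support of every multiplier vector. By Carathéodory's theorem there are at most $d$ such constraints. The approximate slacks identify their set $J$.

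Deleting the constraints outside $J$ leaves $f^\delta$ unchanged. If $f_J^*=-\infty$, the point $y^*+h$ would give $f^\delta\le f^*-1+2^{O(L)}\delta$, a contradiction. So $f_J^*$ is finite, and $f^\delta\le f_J^*+2^{O(L)}\delta$. Hence

$$0\le f^*-f_J^*\le2^{O(L)}\delta .$$

For large $C$, the bound on the denominators forces $f_J^*=f^*$.

By duality, QS has an optimal solution supported on $J$. The program restricted to these at most $d$ variables is solved exactly in $d^{O(1)}L$ operations [17]. □

The hypothesis of Theorem 5.1 holds when $L$ is a constant multiple of the bit length of the data, and often for much smaller $L$.

## 6. Conclusion

For convex quadratic programs satisfying A1, a digit of accuracy costs $\tilde O(N^{2/3}(nd)^{1/3}d^\varepsilon+d^c)$ operations. When $n$ exceeds a large power of $d$, this is at most the time of $\tilde O(d^{1/3+\varepsilon})$ products with the constraint matrix.

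The exponent comes from a balance between two costs. Acceleration allows $\tilde O(k)$ full evaluations of the constraints per digit. Between them, tables with $\tilde O(nd/k^2)$ entries identify the constraints that have changed.

We have bounded arithmetic operations only, and make no claim about bit complexity or practical speed. It remains open whether the factor $d^\varepsilon$ can be removed, and whether the additive term can be brought down to $d^\omega$.
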